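# Continuous scalarization of systems of generalized quasivariational inclusions, with applications to saddle functions and convex preferences

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the inclusions $0\in G_i(x,y,v)$ in Lin's existence theorem can be rewritten as inequalities $f_i(x,y,v)\ge 0$, with $f_i$ continuous, quasiconcave in $y$ and quasiconvex in $v$. Let $x$ range over a finite-dimensional compact metric space, and let the countably many unknowns $y_i$ range over compact convex subsets $Y_i$ of normed spaces. We prove that this is possible for every $G_i$ if and only if $\dim Y_i\le 1$, and that $f_i$ can then be taken Lipschitz. If $\dim Y_i\ge2$, it may be impossible even to reproduce the solution sets. The obstruction comes from cross ratios and is detected on a finite set. As applications, we obtain an upper semicontinuous quasiconcave-quasiconvex function that is not a pointwise limit of continuous ones, a closed convex nontransitive preference with no continuous quasiconcave-quasiconvex representation, and a characterization of Euclidean planes among smooth strictly convex normed planes.

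**Keywords** Variational inclusion · Equilibrium problem · Scalarization · $\{0\}$-quasiconvex-like map · Quasiconcave-quasiconvex function · Cross ratio · Nontransitive preference

## 1 Introduction

In 1972, Fan [7] gave conditions for the solvability of the following problem: find $\bar y\in Y$ such that
$$f(\bar y,v)\ge 0\quad\text{for all } v\in Y.$$
It is now called an equilibrium problem, after Blum and Oettli [3]. In 2007, Lin [10] replaced the inequality by a system of inclusions. Let $X=\prod_{i\in I}X_i$ and $Y=\prod_{i\in I}Y_i$, let $Z_i$ be topological vector spaces, and let $A_i:X\times Y\multimap X_i$, $T_i:X\multimap Y_i$ and $G_i:X\times Y\times Y_i\multimap Z_i$ be multivalued maps. His problem is:

(SVIP) Find $(\bar x,\bar y)$ such that, for each $i$, $\bar x_i\in A_i(\bar x,\bar y)$, $\bar y_i\in T_i(\bar x)$ and $0\in G_i(\bar x,\bar y,v)$ for all $v\in T_i(\bar x)$.

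We call $G_i$ *admissible* if it satisfies hypotheses (iii) and (iv) of [10, Theorem 3.1], namely:

- (G1) $G_i$ has a closed graph and nonempty values, and is concave or $\{0\}$-quasiconvex in $y$;
- (G2) $G_i$ is $\{0\}$-quasiconvex-like in $v$, and $0\in G_i(x,y,y_i)$.

Suppose that $f_i$ is a continuous real function, quasiconcave in $y$ and quasiconvex in $v$, with $f_i(x,y,y_i)\ge0$. Then $G_i=(-\infty,f_i]$ is admissible, and (SVIP) becomes a system of equilibrium problems:

(SEP) Find $(\bar x,\bar y)$ such that, for each $i$, $\bar x_i\in A_i(\bar x,\bar y)$, $\bar y_i\in T_i(\bar x)$ and $f_i(\bar x,\bar y,v)\ge0$ for all $v\in T_i(\bar x)$.

In this paper we ask the converse question. *Is every admissible system (SVIP) a system (SEP) of this kind, written in another way?*

Only the zero set $\{0\in G_i\}$ enters (SVIP). Every closed subset of a metric space is the zero set of a continuous function, so the issue is whether the two convexity properties can be kept. The difficulty is visible in the relation
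$$y_1^3v_1+y_2^3v_2\ge0 \tag{1}$$
between points of the unit disc, which is the zero set of an admissible map. The left side of (1) is continuous and linear in $v$. The function $y_1v_1^{1/3}+y_2v_2^{1/3}$ has the same sign, and is continuous and linear in $y$. A third function, given by Lemma 2.1, has both convexity properties but is discontinuous at $v=0$. We shall see that no function defining (1) is at once continuous, quasiconcave in $y$ and quasiconvex in $v$.

Assume that $X$ is a finite-dimensional compact metric space, that $I$ is at most countable, and that the $Y_i$ are compact convex subsets of normed spaces. Our results are as follows.

(i) A continuous $f_i$ exists if and only if a Lipschitz one does. This is decided by a neighborhood condition for each $x$ separately (Theorem 3.1).

(ii) The condition always holds when $\dim Y_i\le1$ (Theorem 3.2).

(iii) Let $g$ be an odd homeomorphism of the plane that maps rays from the origin onto such rays. The relation $\langle g(y),v\rangle\ge0$ has a continuous quasiconcave-quasiconvex representation near the origin if and only if $g$ acts on rays as a linear map does. Otherwise finitely many pairs $(y,v)$ already exclude one (Theorem 4.1 and Corollary 4.1).

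(iv) Whenever $\dim Y_i\ge2$, there is an admissible $G_i$ whose solution sets, for constant segments $T_i$, are not those of any such $f_i$. Nor are they those of any continuous admissible map into a locally convex space (Theorem 4.2).

Sets with convex sections in one variable and convex complementary sections in the other underlie Sion's minimax theorem [14], and were studied by Greco and Horvath [9]. Scalar descriptions of quasiconvex multivalued maps are given by Popovici [12] and by Drapeau, Hamel and Kupper [6]. Those descriptions concern the values of a map and one convexity property, whereas we need one function with two.

For a transitive preference, our question is answered by Debreu's utility theorem [4]: take $u(y)-u(v)$. Shafer [13] represented a class of nontransitive preferences by continuous functions of two variables. De Finetti [5] found an obstruction to *concave* utility, and Fishburn [8] needed a symmetry axiom to obtain *bilinear* representations. Our obstruction is related to both, but it excludes every continuous quasiconcave-quasiconvex function. To our knowledge, (i)–(iv) are new.

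The staged covering in the proof of Theorem 3.1 follows an idea of Uspenskij [15], and the use of cycles to refute a representation goes back to revealed preference theory [1]. We do not use the existence theorems of [10].

## 2 Preliminaries

Throughout, $X$ is a nonempty compact metric space of finite covering dimension; no convex structure on $X$ is needed. The set $I$ is at most countable, and each $Y_i$ is a nonempty compact convex subset of a normed space. After translating and rescaling the factors, we regard $Y=\prod Y_i$ as a compact convex subset of the $\ell^1$-sum of these spaces.

The letter $V$ denotes a nonempty compact convex subset of a normed space, usually $Y_i$. The products $Y\times V$ and $X\times Y\times V$ carry the maximum metric, and $N_\delta(A)$ is the open $\delta$-neighborhood of $A$. Topological vector spaces are Hausdorff. We abbreviate upper and lower semicontinuous as u.s.c. and l.s.c.

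**Definition 2.1** ([10]) Let $F$ be a multivalued map from a convex set to a vector space. In the following conditions $p,q$ are arbitrary points, $t\in[0,1]$ and $z=tp+(1-t)q$.

(i) $F$ is *concave* if $tF(p)+(1-t)F(q)\subseteq F(z)$.

(ii) $F$ is *$\{0\}$-quasiconvex* if $F(p)\subseteq F(z)$ or $F(q)\subseteq F(z)$.

(iii) $F$ is *$\{0\}$-quasiconvex-like* if $F(z)\subseteq F(p)$ or $F(z)\subseteq F(q)$.

**Definition 2.2** A subset $S$ of a product of two convex sets is *quasisaddle* if all the sets
$$S(v)=\{y:(y,v)\in S\}\quad\text{and}\quad\{v:(y,v)\notin S\}$$
are convex. It is *open in $v$* if all the sets $\{v:(y,v)\in S\}$ are relatively open. A real function $f(y,v)$ is *quasisaddle* if it is quasiconcave in $y$ and quasiconvex in $v$.

A function $f$ is quasisaddle if and only if all the sets $\{f\ge c\}$ are quasisaddle, and if and only if all the sets $\{f>c\}$ are.

**Definition 2.3** A *saddle family* is a closed set $R\subseteq X\times Y\times V$ whose slices $R_x\subseteq Y\times V$ are quasisaddle and have nonempty sections $R_x(v)$. A *scalarization* of $R$ is a real function $f$ such that $R=\{f\ge0\}$ and every $f(x,\cdot,\cdot)$ is quasisaddle. We use the same word when there is no parameter $x$.

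**Lemma 2.1** (i) *Let $S\subseteq Y\times V$ be quasisaddle with nonempty sections $S(v)$. Then $d_S(y,v)=\operatorname{dist}(y,S(v))$ is convex and 1-Lipschitz in $y$, and quasiconcave in $v$.*

(ii) *A set $R\subseteq X\times Y\times Y_i$ is the zero set of an admissible map if and only if it is a saddle family containing all the points $(x,y,y_i)$. In that case $-d_{R_x}(y,v)$ is an u.s.c. scalarization, and $R$ is the zero set of the admissible map*
$$G_i(x,y,v)=[-\operatorname{diam}Y,\,-d_{R_x}(y,v)].$$

*Proof* (i) The assertions in $y$ hold because $S(v)$ is convex. If $v\in[v',v'']$, then $S(v)\subseteq S(v')\cup S(v'')$. Hence $d_S(y,v)\ge\min\{d_S(y,v'),d_S(y,v'')\}$.

(ii) Let $R$ be the zero set of an admissible map. By (G1), $R$ is closed and $R_x(v)$ is convex. By (G2), the complementary sections are convex, and $R_x(v)$ contains every $y$ with $y_i=v$.

Conversely, let $R$ be a saddle family as in the statement. Since $R$ is compact, $d_{R_x}(y,v)$ is l.s.c. in $(x,y,v)$ and vanishes exactly on $R$. The remaining assertions follow from (i). □

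Let $\mathcal F$ be the set of Lipschitz functions $\varphi:Y\times V\to[0,1]$ such that $-\varphi$ is quasisaddle. Sums of such functions need not be quasisaddle, but the following special sums are.

**Lemma 2.2** *Let $\varphi_1,\varphi_2,\dots$ be a finite or infinite sequence in $\mathcal F$. Suppose that, for $j<k$, we have $\varphi_k=1$ wherever $\varphi_j>0$. If $c_j>0$ and $\sum c_j<\infty$, then $-\sum c_j\varphi_j$ is quasisaddle.*

*Proof* Put $h=\sum c_j\varphi_j$ and $\tau_m=\sum_{j>m}c_j$. If $0<c<\tau_0$, choose $m$ with $\tau_m\le c<\tau_m+c_m$, and put $t=(c-\tau_m)/c_m\in[0,1)$.

Where $\varphi_m\le t$, the earlier functions vanish, so $h\le c$. Where $\varphi_m>t$, the later functions equal $1$, so $h>c$. Thus $\{h\le c\}=\{\varphi_m\le t\}$ is quasisaddle.

The cases $c\ge\tau_0$ and $c<0$ are trivial. Finally, $\{h\le0\}$ is a decreasing intersection of quasisaddle sets, and is therefore quasisaddle. □

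We also need two classical results.

**Theorem 2.1** (Ostrand [11]) *If $\dim X\le n$ and $\varepsilon>0$, then $X$ has a finite open cover by sets of diameter less than $\varepsilon$ which is the union of $n+1$ families, each consisting of pairwise disjoint sets.*

**Theorem 2.2** (Cousin's lemma, see [2]) *For each $w\in[0,1]$, let $J_w$ be a neighborhood of $w$ in $[0,1]$. Then there are $0=t_0<\dots<t_N=1$ and points $w_j$ such that $w_j\in[t_{j-1},t_j]\subseteq J_{w_j}$.*

## 3 Existence results for continuous scalarizations

Our first theorem reduces the problem to a property of the individual slices.

**Theorem 3.1** *For a saddle family $R\subseteq X\times Y\times V$, the following are equivalent:*

(a) *$R$ has a Lipschitz scalarization with values in $(-\infty,0]$;*

(b) *$R$ has a continuous scalarization;*

(c) *for each $x\in X$, every neighborhood of $R_x$ in $Y\times V$ contains a quasisaddle neighborhood of $R_x$.*

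*Proof* Clearly (a) implies (b). If $f$ is a continuous scalarization, the sets $\{f(x,\cdot,\cdot)>-t\}$, $t>0$, form a neighborhood base of $R_x$ by compactness. So (b) implies (c). We now assume (c) and prove (a).

*Step 1. Let $x\in X$, and let $L\subseteq Y\times V$ be compact and disjoint from $R_x$. Then some $\varphi\in\mathcal F$ equals $0$ near $R_x$ and $1$ near $L$.*

By (c), there are $\delta>0$ and a quasisaddle set $S$ which contains $N_{2\delta}(R_x)$ and misses $N_{2\delta}(L)$. Define
$$\psi(y,v)=\sup_{w\in V}\min\{d_S(y,w),\ \delta-\|v-w\|\}.$$
For fixed $w$, the minimum is 1-Lipschitz in $(y,v)$ and quasiconvex in $y$. The supremum $\psi$ inherits both properties. For fixed $y$, the minimum is jointly quasiconcave in $(v,w)$ by Lemma 2.1. Hence $\{v:\psi(y,v)>c\}$ is the projection of a convex set, and $\psi$ is quasiconcave in $v$.

Taking $w=v$ shows that $\psi\ge0$, and that $\psi\ge\delta$ on $N_\delta(L)$. If $(y,v)\in N_\delta(R_x)$ and $\|v-w\|<\delta$, then $(y,w)\in S$. Hence $\psi=0$ on $N_\delta(R_x)$. Take $\varphi=\min\{1,\psi/\delta\}$.

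*Step 2. Let $K\subseteq X\times Y\times V$ be compact and disjoint from $R$. Then there is a Lipschitz function $\Phi$ such that $\Phi=0$ near $R$, $\Phi=1$ on $K$, and $\Phi(x,\cdot,\cdot)\in\mathcal F$ for every $x$.*

Say that $\varphi\in\mathcal F$ *fits at $x$* if it equals $0$ near $R_x$ and $1$ near $K_x$. Since $R$ and $K$ are compact, the set of points at which a given $\varphi$ fits is open.

Let $n=\dim X$. We construct finite open covers $\mathcal U_0,\dots,\mathcal U_n$ of $X$, and for each member $U$ a function $\varphi_U$ that fits at every point of $\overline U$, such that
$$j<k,\quad U'\in\mathcal U_j,\quad U\in\mathcal U_k,\quad U\cap U'\ne\emptyset\quad\Longrightarrow\quad\varphi_U=1\ \text{ on }\operatorname{supp}\varphi_{U'}. \tag{2}$$

Suppose that the covers with index less than $k$ have been chosen. For $x\in X$, let $L$ be the union of $K_x$ and the supports of the earlier functions $\varphi_{U'}$ with $x\in\overline{U'}$. This set is compact and misses $R_x$, so Step 1 provides a function $\varphi_x$. Choose an open neighborhood $U_x$ of $x$ such that $\varphi_x$ fits on $\overline{U_x}$, and such that $U_x$ misses every earlier $\overline{U'}$ not containing $x$. Finitely many of the $U_x$, with their functions $\varphi_x$, form a cover $\mathcal U_k$ satisfying (2).

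Apply Theorem 2.1 with a common Lebesgue number of $\mathcal U_0,\dots,\mathcal U_n$, and call the resulting families $\mathcal W_0,\dots,\mathcal W_n$. Each $W\in\mathcal W_k$ lies in some $U(W)\in\mathcal U_k$. Take a Lipschitz partition of unity $(\lambda_W)$ with $\lambda_W=0$ outside $W$, and put
$$\Phi(x,y,v)=\sum_W\lambda_W(x)\,\varphi_{U(W)}(y,v).$$
A point $x$ lies in at most one member of each $\mathcal W_k$. By (2) and Lemma 2.2, $\Phi(x,\cdot,\cdot)\in\mathcal F$. The function $\Phi$ is Lipschitz and equals $1$ on $K$.

Let $(x,y,v)\in R$. If $x\in\overline W$, then $\varphi_{U(W)}$ vanishes near $(y,v)$. If $x\notin\overline W$, then $\lambda_W$ vanishes near $x$. So $\Phi$ vanishes near $R$.

*Step 3.* Define $\Phi_1,\Phi_2,\dots$ recursively by applying Step 2 to
$$K_m=\{p:\operatorname{dist}(p,R)\ge1/m\}\cup\bigcup_{j<m}\operatorname{supp}\Phi_j .$$
Then
$$f=-\sum_{m\ge1}\frac{2^{-m}}{1+\operatorname{Lip}\Phi_m}\,\Phi_m$$
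is 1-Lipschitz, vanishes on $R$, and is negative elsewhere. By Lemma 2.2, each $f(x,\cdot,\cdot)$ is quasisaddle. □

Condition (c) holds in the following two cases.

**Theorem 3.2** *A saddle family $R\subseteq X\times Y\times V$ has a nonpositive Lipschitz scalarization under either of the following conditions:*

(i) *$\dim V\le1$;*

(ii) *for each $x$, the map $v\multimap R_x(v)$ is l.s.c.*

*Proof* Fix $x$ and $\varepsilon>0$, and write $d=d_{R_x}$. By Theorem 3.1, it suffices to find a quasisaddle neighborhood $S$ of $R_x$ inside $N_\varepsilon(R_x)$. In case (ii), $d$ is u.s.c., and $S=\{d<\varepsilon\}$ will do. This also covers $\dim V=0$.

Let $V$ be a nondegenerate segment, identified with $[0,1]$. Since $R_x$ is compact, each $w\in V$ has a neighborhood $J_w$ of diameter less than $\varepsilon$ such that
$$v\in J_w,\quad y\in R_x(v)\quad\Longrightarrow\quad d(y,w)<\varepsilon. \tag{3}$$
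Choose $t_j$ and $w_j$ by Theorem 2.2. Put $\sigma=w_j$ on $[t_{j-1},t_j)$ and $\sigma(1)=w_N$, and let
$$S=\{(y,v):d(y,\sigma(v))<\varepsilon\}.$$
The sections $S(v)$ are convex. The set $\{v:(y,v)\notin S\}$ is the preimage of an interval under the nondecreasing map $\sigma$, so it is an interval. Thus $S$ is quasisaddle. Since $\sigma$ moves points by less than $\varepsilon$, we have $S\subseteq N_\varepsilon(R_x)$.

Finally, let $(y,v)\in R_x$. By (3), $d(y',w_j)<\varepsilon$ for all $y'$ near $y$ and every $j$ with $v\in[t_{j-1},t_j]$. For $v'$ near $v$, the value $\sigma(v')$ is one of these $w_j$. Hence $(y,v)$ is an interior point of $S$. □

**Corollary 3.1** *Suppose that every $G_i$ is admissible and that $\dim Y_i\le1$ for every $i$. Then there are Lipschitz functions $f_i$, quasiconcave in $y$ and quasiconvex in $v$, with $f_i(x,y,y_i)=0$, such that (SVIP) and (SEP) have the same solutions for every choice of the maps $A_i$ and $T_i$.*

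*Proof* Apply Lemma 2.1 and Theorem 3.2 to the zero set of each $G_i$. □

*Remark 3.1* No semicontinuity of $G_i$ beyond its closed graph is assumed in Corollary 3.1. The finite dimension of $X$ is used only in Step 2 of Theorem 3.1, and we do not know whether it can be dropped. We also do not claim that the Lipschitz scalarization can be made concave in $y$.

## 4 Systems with an unknown of dimension at least two

Let $\mathcal G$ be the class of odd homeomorphisms of $\mathbb R^2$ that map every ray from the origin onto such a ray. Call $g\in\mathcal G$ *projective* if there is an invertible matrix $A$ such that $g(y)$ is a positive multiple of $Ay$ for all $y\ne0$. Put
$$R_g=\{(y,v)\in\mathbb R^2\times\mathbb R^2:\langle g(y),v\rangle\ge0\}.$$

A map $g\in\mathcal G$ induces a homeomorphism of the circle of rays which commutes with the antipodal map. Preimages of half-circles are therefore half-circles, and $R_g(v)$ is a closed half-plane for $v\neq0$. It follows that $R_g$ is a closed quasisaddle set. It is invariant under $(y,v)\mapsto(ry,sv)$ for $r,s>0$. For $E\subseteq\mathbb R^2\times\mathbb R^2$, we write $E_{r,s}$ for the image of $E$ under this map.

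**Theorem 4.1** *If $g\in\mathcal G$ is not projective, there is a finite set $E\subset\mathbb R^2\times\mathbb R^2$ with the following property. Let $r,s>0$, and let $B,B'\subseteq\mathbb R^2$ be convex sets with $E_{r,s}\subseteq B\times B'$. Then no quasisaddle set $S\subseteq B\times B'$ that is open in $v$ satisfies*
$$S\cap E_{r,s}=R_g\cap E_{r,s}.$$

*Proof* By invariance, it is enough to treat $r=s=1$.

*Step 1: Normalization.* The vectors $g(e_1)$ and $g(e_2)$ are linearly independent. For an invertible matrix $M$, we may replace $g$ by $Mg$ and $v$ by $(M^{\mathsf T})^{-1}v$. We may therefore assume that $g$ preserves the four coordinate rays.

Then $g(1,a)$ is a positive multiple of $(1,k(a))$, where $k$ is an increasing homeomorphism of $\mathbb R$ with $k(0)=0$. Since $g$ is odd and not projective, $k$ is not linear.

*Step 2: Moves.* For $v\ne0$, let $\ell_v$ be a linear form with $R_g(v)=\{\ell_v\le0\}$. Since $g$ is odd, $\ell_v(y)$ has the same sign as $-\langle g(y),v\rangle$. For $y\ne0$, let $m_y$ be a positive multiple of the linear form $-\langle g(y),\cdot\rangle$. A *move* is a transition of one of the following two types:
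$$(y,v)\to(y',v)\quad\text{with }\ \ell_v(y')>\ell_v(y)>0,$$
$$(y,v)\to(y,v')\quad\text{with }\ m_y(v')>m_y(v)>0.$$
If the first inequality is replaced by an equality, we speak of a *level step*. Neither notion depends on the normalization of $\ell_v$ and $m_y$, and both are invariant under positive rescaling of the two coordinates.

We claim that each move $(y,v)\to(y',v')$ has a finite set $F$ with the following property. If $F\subseteq B\times B'$ and a quasisaddle set $S\subseteq B\times B'$ agrees with $R_g$ on $F$, then
$$(y,\varepsilon v)\notin S\ \Longrightarrow\ (y',\varepsilon v')\notin S\qquad(0<\varepsilon\le1). \tag{4}$$

For a move of the first type, prolong the segment from $y'$ through $y$ to a point $z$ with $\ell_v(z)<0$. Take
$$F=\{(z,0),\,(z,-v),\,(y,v),\,(y',v)\}.$$
Then $(z,0)\in S$ and $(z,-v)\notin S$. Since $0\in[-v,\varepsilon v]$, it follows that $(z,\varepsilon v)\in S$. As $y\in[z,y']$, convexity of $S(\varepsilon v)$ gives (4).

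For a move of the second type, put $w=v'-v$, so that $m_y(w)>0$. Take
$$F=\{(y,0),\,(y,v),\,(y,w),\,(y,v')\}.$$
Then $(y,w)\notin S$ and $(y,v')\notin S$. The identity
$$\varepsilon v'=(1-\varepsilon)(\varepsilon v)+\varepsilon\bigl(\varepsilon v'+(1-\varepsilon)w\bigr)$$
shows that $\varepsilon v'\in\operatorname{conv}\{\varepsilon v,v',w\}$. This gives (4).

*Step 3: There is a finite chain of moves from some $(y_0,v_0)\notin R_g$ to $(y_0,\lambda v_0)$, with $0<\lambda<1$.*

Put $p_a=(1,a)$, $q_c=(-k(c),1)$ and $q_\infty=(-1,0)$. We may take
$$\ell_{q_c}(y)=cy_1-y_2,\qquad \ell_{q_\infty}(y)=y_1,\qquad m_{p_a}(v)=-v_1-k(a)v_2 .$$
Thus
$$\ell_{q_c}(p_a)=c-a,\qquad m_{p_a}(q_c)=k(c)-k(a),\qquad \ell_{q_\infty}(p_a)=m_{p_a}(q_\infty)=1 .$$
For $a<b<c$, define
$$\alpha=\frac{c-a}{c-b}>1,\qquad\beta=\frac{k(c)-k(a)}{k(c)-k(b)}>1 .$$
These are cross ratios of $(a,b,c,\infty)$ and of its image under $k$. For $\xi,\eta>0$ and $\eta'=\eta/(k(c)-k(b))$, the following are level steps:
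$$(\xi p_a,\eta q_\infty)\to(\xi p_b,\eta q_\infty)\to(\xi p_b,\eta' q_c)\to(\alpha^{-1}\xi p_a,\eta' q_c)\to(\alpha^{-1}\xi p_a,\beta\eta q_\infty). \tag{5}$$
Level steps are reversible, and $(\xi p_a,\eta q_\infty)\to(\xi p_{a'},\eta q_\infty)$ is a level step for all $a,a'$. Hence loops (5) belonging to different triples can be concatenated, in either direction.

The ratio $\log\beta/\log\alpha$ is not the same for all triples. Suppose that it were a constant $\kappa>0$. Then for each $c$ there would be $C_c>0$ such that
$$k(c)-k(a)=C_c(c-a)^\kappa\qquad(a<c).$$
So $k$ would be differentiable, with $k'(a)=\kappa C_c(c-a)^{\kappa-1}$ whenever $a<c$. Comparing $c=0$ and $c=1$ for $a<0$ gives $\kappa=1$. Then $k'$ is constant and $k$ is linear, a contradiction.

We can therefore choose two triples, and positive integers $n_1,n_2$, such that
$$\frac{\log\beta_1}{\log\beta_2}<\frac{n_2}{n_1}<\frac{\log\alpha_1}{\log\alpha_2}.$$
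Start at $(y_0,v_0)=(p_0,q_\infty)$. Run the first loop $n_1$ times forwards and the second loop $n_2$ times backwards, and return to the direction $p_0$. This gives a chain of level steps ending at $(\mu_0y_0,\lambda_0v_0)$, where
$$\mu_0=\alpha_1^{-n_1}\alpha_2^{n_2}<1,\qquad\lambda_0=\beta_1^{n_1}\beta_2^{-n_2}<1 .$$

Fix $\theta>1$. At each step of the chain, multiply the coordinate being changed by $\theta$, and carry this factor along to all later points. Every level step becomes a move. For $\theta$ close to $1$, the new chain ends at $(\mu y_0,\lambda v_0)$ with $\mu,\lambda<1$. The further move $(\mu y_0,\lambda v_0)\to(y_0,\lambda v_0)$ completes the chain.

*Step 4: Conclusion.* Let $E$ consist of $(y_0,0)$, $(y_0,v_0)$ and the sets $F$ of all the moves in this chain. Let $S$ be a quasisaddle set that agrees with $R_g$ on $E$. By (4),
$$(y_0,\varepsilon v_0)\notin S\ \Longrightarrow\ (y_0,\varepsilon\lambda v_0)\notin S\qquad(0<\varepsilon\le1).$$
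Since $(y_0,v_0)\notin S$, we obtain $(y_0,\lambda^nv_0)\notin S$ for every $n$. But $(y_0,0)\in S$, so $S$ is not open in $v$. □

*Remark 4.1* Relation (1) corresponds to $g(y)=(y_1^3,y_2^3)$ and $k(a)=a^3$. The triples $(0,1,2)$ and $(-2,-1,1)$ give $(\alpha_1,\beta_1)=(2,8/7)$ and $(\alpha_2,\beta_2)=(3/2,9/2)$. One may take $n_1=n_2=1$, and then $\mu_0=3/4$ and $\lambda_0=16/63$.

**Corollary 4.1** *Let $g\in\mathcal G$, and let $B,B'$ be convex neighborhoods of $0$ in $\mathbb R^2$. The following are equivalent:*

(a) *$g$ is projective;*

(b) *$R_g\cap(B\times B')$ has a continuous scalarization;*

(c) *for every finite $F\subset B\times B'$, there is a quasisaddle function $f$ on $B\times B'$, l.s.c. in $v$, such that $\{f\ge0\}\cap F=R_g\cap F$.*

*Proof* If (a) holds, then $\langle Ay,v\rangle$ is a scalarization. Clearly (b) implies (c).

Suppose that (c) holds and (a) fails. Take $F=E_{r,s}$ with $r,s$ small, and let $f$ be given by (c). Choose $c<0$ with $f\le c$ on $F\setminus R_g$. Then $S=\{f>c\}$ contradicts Theorem 4.1. □

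Different relations can produce the same solutions of (SVIP). The next theorem shows that this freedom does not help. For $S\subseteq Y\times Y_i$ and $T\subseteq Y_i$, put
$$\operatorname{Sol}(S,T)=\{y\in Y:\ y_i\in T\text{ and }(y,v)\in S\text{ for all }v\in T\}.$$
This is the set defined by the $i$-th inclusion in (SVIP) when $S$ is the zero set and $T_i\equiv T$. We count points among the closed segments.

**Theorem 4.2** *Let $\dim Y_i\ge2$. There is an admissible map $G_i$, independent of $x$ and with compact intervals as values, whose zero set $R\subseteq Y\times Y_i$ has the following property. The identity*
$$\operatorname{Sol}(S,T)=\operatorname{Sol}(R,T)\quad\text{for all closed segments }T\subseteq Y_i \tag{6}$$
*holds for no set $S$ of either of the following forms:*

(a) *$S=\{f\ge0\}$, where $f$ is quasisaddle and l.s.c. in $v$;*

(b) *$S=\{0\in G'\}$, where $G':Y\times Y_i\multimap Z$ is admissible and l.s.c. in $v$, and $Z$ is locally convex.*

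*Proof* Choose a nondegenerate triangle in $Y_i$, and affine coordinates in its plane for which it contains the closed unit disc $D$. By the Hahn–Banach theorem, the coordinates extend to a continuous affine map $\pi:Y_i\to\mathbb R^2$. Let $g(u)=(u_1^3,u_2^3)$ and
$$R=\{(y,v):\langle g(\pi y_i),\pi v\rangle\ge0\}.$$
This set is closed and quasisaddle, and it contains every $(y,y_i)$. Lemma 2.1 supplies $G_i$.

Suppose that $S$ is of the form (a) or (b) and satisfies (6). Then $S$ is quasisaddle. Fix the coordinates $y_j$, $j\neq i$, and restrict both $y_i$ and $v$ to $D$. We now write $y$ for $y_i$, so that $R$ becomes $R_g\cap(D\times D)$.

If $(y,v)\in R$, then $\langle g(y),\cdot\rangle\ge0$ on $[y,v]$. So $y\in\operatorname{Sol}(R,[y,v])$, and (6) gives $(y,v)\in S$. Thus $R\subseteq S$ on $D\times D$.

Fix $y\in D\setminus\{0\}$. Then the convex set $P'=\{v\in D:(y,v)\notin S\}$ lies in the half-disc $P=\{v\in D:\langle g(y),v\rangle<0\}$. By (6), the segment $[y,v]$ meets $P'$ for every $v\in P$.

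Let $\pm z$ be the points of length $1/2$ orthogonal to $g(y)$. Since $\langle g(y),y\rangle>0$, the set $[y,v]\cap P$ shrinks to $\pm z$ as $v\to\pm z$ within $P$. Hence $\pm z\in\overline{P'}$. Take any $w\in P'$. Being convex, $P'$ contains the interior of the triangle with vertices $z,-z,w$. Consequently, if $\langle g(y),v\rangle<0$, then $sv\in P'$ for all sufficiently small $s>0$.

Let $E$ be the set in Theorem 4.1. Choose first $r$ and then $s$ small enough. By what we have proved, $F=E_{r,s}$ lies in $D\times D$, and $S$ agrees with $R_g$ on $F$. It remains to replace $S$ by a set $S'$ that is open in $v$.

In case (a), take $S'=\{f>c\}$, where $c<0$ and $f\le c$ on $F\setminus S$. In case (b), choose an open convex neighborhood $O$ of $0$ in $Z$ that misses the finitely many closed sets $G'(y,v)$, $(y,v)\in F\setminus S$. Take $S'=\{(y,v):G'(y,v)\cap O\ne\emptyset\}$, which is quasisaddle by Definition 2.1.

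In both cases $S'$ is quasisaddle, is open in $v$, and agrees with $R_g$ on $F$. This contradicts Theorem 4.1. □

Theorems 3.2 and 4.2 together answer the question of the introduction.

**Corollary 4.2** *Under the standing assumptions of Section 2, the zero set of every admissible map on $X\times Y\times Y_i$ has a continuous scalarization if and only if $\dim Y_i\le1$. In that case the scalarization can be chosen Lipschitz.*

## 5 Applications to saddle functions, preferences and normed planes

In this section $D$ is the closed Euclidean unit disc, and $R\subseteq D\times D$ is relation (1).

By Baire's theorem, a bounded u.s.c. function on a metric space is a decreasing limit of continuous functions. Within the class of quasisaddle functions, even pointwise approximation fails.

**Corollary 5.1** *The indicator function $\chi$ of $R$ is u.s.c., quasiconcave in $y$ and quasiconvex in $v$. There is a finite set $F\subset D\times D$ such that*
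$$\max_F|f-\chi|\ge\tfrac12$$
*for every quasisaddle function $f$ on $D\times D$ that is l.s.c. in $v$. In particular, $\chi$ is not the pointwise limit of any net of continuous quasisaddle functions.*

*Proof* The first assertion holds because $R$ is closed and quasisaddle. Take $F=E_{r,s}\subset D\times D$ from Theorem 4.1. If the inequality failed, then $S=\{f>1/2\}$ would agree with $R$ on $F$, which is impossible. □

A complete, transitive, closed preference with convex upper contour sets on a convex subset of $\mathbb R^n$ has a continuous quasiconcave utility $u$ by [4]. It therefore has the continuous scalarization $u(p)-u(q)$. Transitivity of the strict part alone is not enough for such a conclusion.

**Corollary 5.2** *On $C=D\times[0,1]\subset\mathbb R^3$ there is a complete relation $\succsim$ with closed graph, transitive strict part, and convex weak and strict upper contour sets, for which no continuous quasisaddle function $h$ satisfies*
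$$p\succsim q\iff h(p,q)\ge0 .$$
*In particular, it has no continuous skew-symmetric representation that is quasiconcave in the first variable.*

*Proof* Put $d=d_R$. Since $0\in R(v)$, we have $d\le1$. Define
$$(v,t)\succ(y,s)\iff t>\tfrac12\ \text{ and }\ d(y,v)>2s,$$
and let $p\succsim q$ mean that $q\succ p$ fails.

The relation $\succ$ has an open graph because $d$ is l.s.c. If $(v,t)\succ(y,s)$, then $s<1/2<t$. So there are no chains $p\succ p'\succ p''$, and $\succ$ is asymmetric and transitive. Hence $\succsim$ is complete and closed, with strict part $\succ$.

The weak upper contour set of $(v,t)$ is either $C$ or $\{(y,s):d(y,v)\le2s\}$. The strict upper contour set of $(y,s)$ is $\{v:d(y,v)>2s\}\times(1/2,1]$. These sets are convex by Lemma 2.1.

Finally, $(y,0)\succsim(v,1)$ if and only if $(y,v)\in R$. So $h((y,0),(v,1))$ would be a continuous scalarization of $R$, contrary to Corollary 4.1. □

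Relation (1) says that $v$ is not a descent direction of the $\ell^4$-norm at $y$. Every other smooth, strictly convex, non-Euclidean norm also gives a counterexample.

**Corollary 5.3** *Let $\|\cdot\|$ be a smooth, strictly convex norm on $\mathbb R^2$. The set*
$$\{(y,v)\in D\times D:\ \|y+tv\|\ge\|y\|\text{ for all }t\ge0\}$$
*is the zero set of an admissible map. It has a continuous scalarization if and only if the norm comes from an inner product.*

*Proof* The gradient $g$ of $\frac12\|\cdot\|^2$ belongs to $\mathcal G$, and the set in question is $R_g\cap(D\times D)$. Since $\langle g(y),y\rangle=\|y\|^2$, Lemma 2.1 gives the first assertion. By Corollary 4.1, it remains to show that $g$ is projective exactly for inner product norms.

For an inner product norm, $g$ is linear. Conversely, let $g$ be projective with matrix $A=A_0+\omega J$, where $A_0$ is symmetric and $J$ is the rotation through a right angle. Parametrize the unit circle of the norm as a simple closed $C^1$ curve $u$. Then $\langle Au,u'\rangle=0$.

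Over one turn, the integral of $\langle A_0u,u'\rangle$ is zero, while that of $\langle Ju,u'\rangle$ is twice the signed area enclosed. Hence $\omega=0$, and $\langle A_0u,u\rangle$ is constant. The constant is positive because $\langle g(u),u\rangle>0$. The unit circle is therefore an ellipse. □

## References

1. Afriat, S.N.: The construction of utility functions from expenditure data. Int. Econ. Rev. **8**, 67–77 (1967)
2. Bartle, R.G.: A Modern Theory of Integration. Graduate Studies in Mathematics, vol. 32. American Mathematical Society, Providence (2001)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145 (1994)
4. Debreu, G.: Representation of a preference ordering by a numerical function. In: Decision Processes, pp. 159–165. Wiley, New York (1954)
5. de Finetti, B.: Sulle stratificazioni convesse. Ann. Mat. Pura Appl. **30**, 173–183 (1949)
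6. Drapeau, S., Hamel, A.H., Kupper, M.: Complete duality for quasiconvex and convex set-valued functions. arXiv:1405.0219 (2014)
7. Fan, K.: A minimax inequality and applications. In: Inequalities III, pp. 103–113. Academic Press, New York (1972)
8. Fishburn, P.C.: Nontransitive measurable utility. J. Math. Psychol. **26**, 31–67 (1982)
9. Greco, G.H., Horvath, C.D.: Toward a geometric theory of minimax equalities. Optimization **47**, 167–188 (2000)
10. Lin, L.J.: Systems of generalized quasivariational inclusions problems with applications to variational analysis and optimization problems. J. Global Optim. **38**, 21–39 (2007)
11. Ostrand, P.A.: Dimension of metric spaces and Hilbert's problem 13. Bull. Amer. Math. Soc. **71**, 619–622 (1965)
12. Popovici, N.: Generalized quasiconvex set-valued maps. Rev. Anal. Numér. Théor. Approx. **31**, 199–206 (2002)
13. Shafer, W.J.: The nontransitive consumer. Econometrica **42**, 913–919 (1974)
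14. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
15. Uspenskij, V.V.: A selection theorem for C-spaces. Topology Appl. **85**, 351–374 (1998)
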